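\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbf E}
\newcommand{\1}{\mathbf 1}
\newcommand{\cG}{\mathcal G}
\newcommand{\alg}{\textit{Root-Elimination}}
\title{\bfseries From Win Counts to Instance-Dependent Sample Complexity in the Plackett-Luce Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many plays of $k$-item subsets are needed to find the best of $n$ items in a Plackett-Luce model. Saha and Gopalan state a bound of $\frac{\Theta}{k}\sum_{i\ge2}\Delta_i^{-2}$ times logarithmic factors free of $n$, where $\Delta_2\le\dots\le\Delta_n$ are the parameter gaps and $\Theta$ is the sum of the $k$ largest parameters. We show that no algorithm attains this bound uniformly in $k$: a term $\Theta\Delta_2^{-2}$ is missing. We give a short, self-contained proof of the theorem with that term restored. The proof compares square roots of win counts and never estimates the weight of a subset. It extends to $\epsilon$-optimal items and to top-$m$ ranking feedback. Up to logarithmic factors, the corrected winner-feedback bound is the best possible in terms of $\Theta$ and the gaps.
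\end{abstract}

\section{Introduction}

A learner wants to find the best of $n$ items. In each round it offers $k$ of them and sees which one is chosen. In the Plackett-Luce (PL) model, item $i$ is chosen with probability proportional to an unknown weight $\theta_i$. The number of rounds should be small when the gaps $\Delta_i$ between the best weight and the others are large.

The main theorem of Saha and Gopalan \cite[Thm.~3]{SG20} asserts that the best item can be found, with probability at least $1-\delta$, within
\begin{equation}\label{eq:printed}
O\bigg(\frac{\Theta}{k}\sum_{i=2}^n\frac1{\Delta_i^2}\,\ln\frac k\delta\,\ln\frac e{\Delta_i}\bigg)
\end{equation}
rounds, where $\Theta$ (their $\Theta_{[k]}$) is the sum of the $k$ largest weights.\footnote{They write $\max(1,\Delta_i^{-2})$, which equals $\Delta_i^{-2}$, and $\ln(1/\Delta_i)$, which we read as $\ln(e/\Delta_i)$ so that the bound does not vanish as the gaps tend to $1$. Numbering refers to the arXiv version.} Their algorithm, \textit{PAC-Wrapper}, repeatedly selects a reference item and discards the items that are clearly worse. Each phase has a prescribed accuracy. To decide how long to play a subset, the algorithm must therefore estimate the subset's weight, and the estimator needs an item of weight above $1/2$ from yet another algorithm. The analysis also uses ratios with random denominators, a coupling lemma, a stochastic triangle inequality and a dyadic classification of the gaps.

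We keep their reference-and-discard outline and remove all of these ingredients. Our contributions are as follows.

\textbf{(1)} We prove the main theorem, with one necessary correction, for a simplified algorithm (Thm.~\ref{thm:main}). Each phase has a prescribed number of plays, and items are compared through square roots of win counts. The proof uses one Chernoff bound and one application of Markov's inequality. It relies on no result from the bandit literature.

\textbf{(2)} We show that \emph{the bound \eqref{eq:printed}, with an absolute constant, is false for every algorithm}. Our bound has one extra term, of order $\Theta\Delta_2^{-2}$ up to logarithms, and this term is unavoidable (Cor.~\ref{cor:false}). For bounded $k$, or whenever the extra term does not dominate, Thm.~\ref{thm:main} gives \eqref{eq:printed} itself.

\textbf{(3)} The same proof yields the correspondingly corrected bounds for $\epsilon$-optimal items and for top-$m$ ranking feedback (Thm.~\ref{thm:eps}, \ref{thm:topm}).

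Appendix \ref{app:rel} discusses related work and the origin of the ideas used here.

\section{Problem Setup}

\textbf{Notation.} Let $[n]=\{1,\dots,n\}$ and $x\vee y=\max(x,y)$, and let $\1(\cdot)$ be the indicator function. Throughout, $2\le k\le n$ and $\delta\in(0,1)$. Constants in $O(\cdot)$ are absolute.

\begin{defn}[Plackett-Luce model]
An instance is a vector of positive weights $\theta=(\theta_1,\dots,\theta_n)$. A draw from a nonempty set $S\subseteq[n]$ returns $i\in S$ with probability $\theta_i/\Theta_S$, where $\Theta_S=\sum_{j\in S}\theta_j$.
\end{defn}

For the analysis we rescale and relabel so that $1=\theta_1\ge\dots\ge\theta_n$. The learner does not know this order. Put
\[
\Delta_i=1-\theta_i,\qquad \Theta=\theta_1+\dots+\theta_k\in[1,k],\qquad
h(\Delta)=\frac1{\Delta^2}\ln\Big(\frac k\delta\ln\frac e\Delta\Big).
\]
In each round the learner plays a set $S$ of exactly $k$ distinct items. It receives one of two kinds of feedback, generated afresh in that round.

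1. \textbf{Winner feedback:} one draw from $S$. This is the model except in Sec.~\ref{sec:topm}.

2. \textbf{Top-$m$ ranking feedback} ($1\le m<k$)\textbf{:} the ordered list of $m$ successive draws from $S$ without replacement.

\begin{defn}[$(\epsilon,\delta)$-PAC algorithm]
An algorithm is $(\epsilon,\delta)$-PAC with sample complexity $Q=Q(\theta)$ if, on every instance $\theta$, with probability at least $1-\delta$ it stops within $Q$ rounds and returns an item of weight at least $1-\epsilon$. For $\epsilon=0$, only instances with $\Delta_2>0$ are considered.
\end{defn}

\section{Instance-dependent sample complexity for the best-item problem}\label{sec:ub}

\subsection{An algorithm for $\epsilon=0$}

\textbf{Main idea.} Suppose $S$ is played $t$ times and item $i$ wins $w_i$ times. Then $\sqrt{w_i}$ equals $\sqrt{t/\Theta_S}\,\sqrt{\theta_i}$ up to noise of constant order, whatever $t$, $S$ and $\theta$ may be. A large value of $\sqrt{w_i}-\sqrt{w_j}$ thus shows that $i$ is better than $j$, and the threshold does not depend on $\Theta_S$. The learner can simply increase $t$ geometrically, without knowing what accuracy it has reached.

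\medskip\noindent
\textbf{Algorithm description.} A \emph{match of length $t$} on a group of at most $k$ items consists of filling the group up to size $k$ with arbitrary other items, playing this set $t$ times, and counting the wins $w_i$ of the group's members. Wins of the fillers are ignored. Counts are not carried between matches.

\alg\ starts with the survivor set $A_1=[n]$. In phase $s=1,2,\dots$ it sets
\[
L_s=\Big\lceil\ln\frac{32ks^2}{\delta}\Big\rceil,\qquad t_s=4^sL_s,
\]
and performs three steps. Groupings and tie-breaks are arbitrary.

\textbf{Step 1: Choosing a reference item.} Hold a knockout tournament on $A_s$. At level $\ell=1,2,\dots$, split the remaining contestants into as few groups of size at most $k$ as possible. Each group has a match of length $\ell^5t_s$, and its member with the most wins advances. Stop when a single contestant $b_s$ remains.

\textbf{Step 2: Playing against the reference item.} Split $A_s\setminus\{b_s\}$ into as few groups of size at most $k-1$ as possible. Add $b_s$ to each group and hold a match of length $t_s$.

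\textbf{Step 3: Discarding.} Obtain $A_{s+1}$ from $A_s$ by discarding each $i\ne b_s$ whose match in Step 2 gave
\[
\sqrt{w_{b_s}}-\sqrt{w_i}>2\sqrt{L_s}.
\]
If $A_{s+1}=\{b_s\}$, stop and return $b_s$.

\begin{thm}[$(0,\delta)$-PAC sample complexity with winner feedback]\label{thm:main}
\alg\ is $(0,\delta)$-PAC with sample complexity
\[
O\bigg(\frac\Theta k\sum_{i=2}^n h(\Delta_i)+\Theta\,h(\Delta_2)\bigg).
\]
\end{thm}

\begin{rem}
The first term is within \eqref{eq:printed}, because $\ln(\frac k\delta\ln\frac e\Delta)\le2\ln\frac k\delta\ln\frac e\Delta$. The second term pays for playing at least one whole group in every phase. It is lost in \cite[App.~B.3]{SG20}, where the number of groups is counted as $|A_s\setminus\{b_s\}|/(k-1)$ without rounding up.
\end{rem}

\noindent\textbf{Proof sketch.} There are three claims.

\textbf{Claim-1:} With high probability, item $1$ is never discarded and $\sqrt{\theta_{b_s}}>1-4\cdot2^{-s}\sqrt\Theta$ in every phase.

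\textbf{Claim-2:} Once $4^s\ge256\,\Theta/\Delta_i^2$, each phase is very likely to discard item $i$. Items that outlast this deadline cost little in total.

\textbf{Claim-3:} Phase $s$ takes $O(t_s(1+|A_s|/k))$ rounds.

Summing over the phases gives the bound. The complete proof is in Appendix \ref{app:main}.\hfill$\square$

\subsection{An algorithm for $\epsilon>0$}

Given $\epsilon\in(0,1]$, first replace it by $\min(\epsilon,1/2)$; this changes the bound below by at most a constant factor. Say that $i\in A_s\setminus\{b_s\}$ is \emph{cleared} in phase $s$ if its match in Step 2 gave
\[
\sqrt{w_{b_s}}-\sqrt{(1-\epsilon)w_i}>2\sqrt{L_s}.
\]
Run \alg, but stop after phase $s$ and return $b_s$ if either (a) $4^s\ge64k/\epsilon^2$, or (b) every item of $A_{s+1}\setminus\{b_s\}$ was cleared in that phase.

\begin{thm}[$(\epsilon,\delta)$-PAC sample complexity with winner feedback]\label{thm:eps}
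This algorithm is $(\epsilon,\delta)$-PAC with sample complexity
$O\big(\frac\Theta k\sum_{i=2}^n h(\Delta_i\vee\epsilon)+\Theta\,h(\Delta_2\vee\epsilon)\big)$.
\end{thm}

The proof is in Appendix \ref{app:eps}.

\subsection{Learning with top-$m$ ranking feedback}\label{sec:topm}

\textbf{Main idea.} Only the counts need to change. In a match, let $w_{ij}$ be the number of rounds in which $i$ is listed and $j$ is not listed before it. Put $D_{ij}=\sqrt{w_{ij}}-\sqrt{w_{ji}}$. In Step 1, advance a member $c$ of the group that minimizes $\max_jD_{jc}$, where $j$ ranges over the group. In Step 3, discard $i$ if $D_{b_si}>2\sqrt{L_s}$. For $m=1$ this is the original algorithm.

\begin{thm}[$(0,\delta)$-PAC sample complexity with top-$m$ ranking feedback]\label{thm:topm}
This algorithm is $(0,\delta)$-PAC with sample complexity
$O\big((1+\frac\Theta m)\big(\frac1k\sum_{i=2}^n h(\Delta_i)+h(\Delta_2)\big)\big)$.
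\end{thm}

The proof is in Appendix \ref{app:topm}.

\begin{rem}
Write $\lambda_i=\ln(\frac k\delta\ln\frac e{\Delta_i})$. The bound above is
\[
O\bigg(\frac\Theta k\sum_{i=2}^n\Big(1\vee\frac1{m\Delta_i^2}\Big)\lambda_i+\Big(1+\frac\Theta m\Big)h(\Delta_2)\bigg),
\]
whose first term is within the bound of \cite[Thm.~5]{SG20}. Indeed, if $\Theta\ge k/2$ then $1\le2\Theta/m$. Otherwise fewer than $k$ items have $\Delta_i\le1/2$, so $\frac1k\sum_{i\ge2}h(\Delta_i)\le h(\Delta_2)+\frac4k\sum_{i\ge2}\lambda_i$.
\end{rem}

\section{Lower bounds on sample complexity}\label{sec:lb}

This section shows that the correction is necessary. It is not used in the upper bounds. Let $\Theta_{\min}$ be the sum of the $k$ smallest weights.

\begin{thm}[Lower bound with winner feedback]\label{thm:lb}
Let $\delta\le1/4$. The sample complexity $Q$ of any $(0,\delta)$-PAC algorithm satisfies, on every instance with $\Delta_2>0$,
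\[
Q\ge\frac{\Theta_{\min}}{16}\bigg(\frac1{\Delta_2^2}\vee\frac1k\sum_{i=2}^n\frac1{\Delta_i^2}\bigg)\ln\frac1\delta.
\]
\end{thm}

\noindent\textbf{Proof sketch.} By a change of measure, each $a\ne1$ must be played in at least $\frac1{16}\Theta_{\min}\Delta_a^{-2}\ln\frac1\delta$ of the first $Q$ rounds, in expectation. A round contains $k$ items, and contains item $2$ at most once. Details are in Appendix \ref{app:lb}.\hfill$\square$

\begin{cor}\label{cor:false}
(i) No $(0,1/4)$-PAC algorithm has sample complexity \eqref{eq:printed} uniformly in $k$.

(ii) Let $\delta\le1/4$ and let $\theta$ be any instance with $\Delta_2>0$. There is an instance on the same items, whose gaps and top-$k$ weight are within a factor $2$ of those of $\theta$, on which every $(0,\delta)$-PAC algorithm has sample complexity at least
\[
\frac1{64}\bigg(\frac\Theta k\sum_{i=2}^n\frac1{\Delta_i^2}+\frac\Theta{\Delta_2^2}\bigg)\ln\frac1\delta.
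\]
\end{cor}

\begin{proof}
(i) Take $k\ge4$, $n=2k$ and $\theta=(1,\,1-k^{-1/2},\,\frac12,\dots,\frac12)$. Since $\Theta\le k$ and $\sum_{i\ge2}\Delta_i^{-2}\le9k$, the expression \eqref{eq:printed} is $O(k\ln^2k)$. But $\Theta_{\min}=k/2$, so Thm.~\ref{thm:lb} gives $Q\ge k^2/32$.

(ii) Replace each $\theta_i$ by $\theta_i\vee\frac\Theta{2k}$. No gap increases, and a gap that changes remains at least $1/2$. The top-$k$ weight grows by at most $\Theta/2$, and every $k$-set now has weight at least $\Theta/2$. Apply Thm.~\ref{thm:lb} and $x\vee y\ge(x+y)/2$.
\end{proof}

\begin{rem}
Allowing sets of size less than $k$ does not rescue \eqref{eq:printed}. In example (i), lower the last $n-2$ weights to $1/k$. Then $\Theta\le3$ and \eqref{eq:printed} is $O(\ln^2k)$. Every set containing item $2$ still has weight at least $1/2$, so the proof of Thm.~\ref{thm:lb} with $a=2$ gives $Q\ge k/32$.
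\end{rem}

\section{Conclusion and Future Work}

On the square-root scale, win counts can be compared without knowing the weight of the set played. This reduces the instance-dependent analysis to a Chernoff bound and a count of rounds. With winner feedback, the resulting bound is tight up to logarithms whenever $\Theta_{\min}$ is comparable to $\Theta$. When many items are very light, a learner may gain by finding them and using them as fillers. It would be interesting to determine the exact complexity of such instances.

\appendix

\section{Related Works}\label{app:rel}

For classical bandits, alternating between the selection of a near-best arm and elimination against it is the exponential-gap method of Karnin, Koren and Somekh \cite{KKS13}, which builds on median elimination \cite{EMM06}. Their analysis already avoids a union bound over arms by means of Markov's inequality. Saha and Gopalan \cite{SG20} use this outline for PL subsets, and our three steps follow theirs. Knockout tournaments with longer matches at higher levels appear in \cite{FRPU94,FOPS17} and, for groups of size $k$, in \cite{SG19}. The counts $w_{ij}$ are the rank-breaking counts used in \cite{SG19,SG20}.

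The closest later result we know is that of Ren, Liu and Shroff \cite{RLS20}. They use the same outline for pairwise comparisons under transitivity assumptions, with a tournament built on a noisy quickselect. With pairs there is no unknown subset weight to adapt to. For subsetwise feedback beyond the PL model, Haddenhorst, Bengs and H\"ullermeier \cite{HBH21} identify a generalized Condorcet winner by a tournament, and Yang and Feng \cite{YF23} eliminate items using raw win counts and a known separation parameter.

Tail bounds for the square root of a binomial variable go back to Okamoto \cite{Oka59}; we reprove the form we need. Increasing a budget geometrically until a test succeeds is standard; see \cite{STV26} for a recent use in dueling bandits. A hardest-arm term alongside a sum divided by the batch size also occurs for bandits with batch pulls \cite{JJNZ16}. Our lower bound uses the change of measure of \cite{KCG16}, with the alternative instances of \cite[Thm.~7]{SG20}. What this paper adds is the use of square-root comparisons with prescribed match lengths, which makes weight estimation unnecessary, and the correction of \eqref{eq:printed}.

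\section{Appendix for Sec.~\ref{sec:ub}}

\subsection{Proof of Thm.~\ref{thm:main}}\label{app:main}

Put $u_i=\sqrt{\theta_i}$ and $\eta_s=2^{-s}\sqrt\Theta$. The definitions give
\[
u_i\le1-\frac{\Delta_i}2,\qquad \sqrt{\frac{t_s}\Theta}=\frac{\sqrt{L_s}}{\eta_s},\qquad e^{-L_s}\le\frac{\delta}{32ks^2},\qquad 4t_s\le t_{s+1}\le8t_s,
\]
the last because $L_s\le L_{s+1}\le L_s+2\le2L_s$. The following lemma is always applied conditionally on everything that happened before the match.

\begin{lem}\label{lem:root}
In a match of length $t$ that plays the set $S$, let $\kappa=\sqrt{t/\Theta_S}$. For $i\in S$ and $L>0$, each of the events $\sqrt{w_i}>\kappa u_i+\sqrt L$ and $\sqrt{w_i}<\kappa u_i-\sqrt L$ has probability at most $e^{-L}$. Hence, if $i,j\in S$ and $u_i\ge u_j$, then with probability at least $1-2e^{-L}$,
\begin{equation}\label{eq:root}
\sqrt{w_i}-\sqrt{w_j}\ge\sqrt{t/\Theta}\,(u_i-u_j)-2\sqrt L.
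\end{equation}
\end{lem}

\begin{proof}
The count $w_i$ is binomial with mean $\mu=(\kappa u_i)^2$. For $x>0$ and $\lambda=\sqrt{x/\mu}$, the inequality $1+z\le e^z$ gives
\[
\E\,\lambda^{w_i-x}=\Big(1+\frac\mu t(\lambda-1)\Big)^t\lambda^{-x}\le e^{\mu(\lambda-1)+x(1/\lambda-1)}=e^{-(\sqrt x-\sqrt\mu)^2}.
\]
This bounds $\Pr(w_i\ge x)$ when $x\ge\mu$, and $\Pr(w_i\le x)$ when $x\le\mu$. Take $\sqrt x=\sqrt\mu\pm\sqrt L$; the lower-tail event is empty if $\mu\le L$. Finally, \eqref{eq:root} follows since $\kappa\ge\sqrt{t/\Theta}$.
\end{proof}

Call phase $s$ \emph{good} if $u_{b_s}>1-4\eta_s$ and $1\in A_{s+1}$. Let $\cG$ be the event that every phase that is run is good.

\medskip\noindent\textbf{Claim-1.} \emph{$\Pr(\cG)\ge1-\delta/4$.}

\begin{proof}
Suppose phase $s$ is run and $1\in A_s$. At level $\ell$ of the tournament, let $a$ be a best remaining contestant. Apply \eqref{eq:root} with $t=\ell^5t_s$ and $L=\ell L_s$ to $a$ and each other member of its group. The member $c$ that advances has $w_c\ge w_a$. So, except with probability $2(k-1)e^{-\ell L_s}$,
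\begin{equation}\label{eq:loss}
u_a-u_c\le2\sqrt{L\Theta/t}=2\eta_s/\ell^2.
\end{equation}
The largest value of $u$ among the contestants starts at $1$, and in total it drops by at most $2\eta_s\sum_\ell\ell^{-2}<4\eta_s$. Thus $u_{b_s}>1-4\eta_s$.

If $b_s\ne1$, then \eqref{eq:root} for the pair $(1,b_s)$ in Step 2, with $L=L_s$, shows that item $1$ is kept except with probability $2e^{-L_s}$. Hence $s$ is the first phase that is not good with probability at most
\[
2(k-1)\sum_{\ell\ge1}e^{-\ell L_s}+2e^{-L_s}\le4ke^{-L_s}\le\frac\delta{8s^2}.
\]
Summing over $s$ proves the claim.
\end{proof}

For $i\ge2$, let the \emph{deadline} $s_i$ be the first $s\ge1$ with $\eta_s\le\Delta_i/16$. The latest deadline is $s_2$. Let $Z_s$ count the items $i\in A_s\setminus\{1\}$ with $s_i<s$, and set $Z_s=0$ if phase $s$ is not run. Put
\[
X=\sum_{s\ge1}t_sZ_s,\qquad T=\frac1k\sum_{i=2}^nt_{s_i}.
\]

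\noindent\textbf{Claim-2.} \emph{$\Pr(\cG\text{ and }X>4T)\le\delta/4$.}

\begin{proof}
Suppose $s\ge s_i$, $i\in A_s$, and Step 1 has produced $u_{b_s}>1-4\eta_s$. Since $u_i\le1-8\eta_s$, we have $u_{b_s}-u_i>4\eta_s$, and in particular $i\ne b_s$. Let $q=\delta/(16k)\ge2e^{-L_s}$. By \eqref{eq:root}, except with conditional probability $q$,
\[
\sqrt{w_{b_s}}-\sqrt{w_i}>4\sqrt{L_s}-2\sqrt{L_s},
\]
and $i$ is discarded. On $\cG$, item $i$ can be counted in $Z_{s_i+r}$ only if this exception occurs in $r$ successive phases, which has probability at most $q^r$. As $t_{s_i+r}\le8^rt_{s_i}$,
\[
\E[X\1(\cG)]\le\sum_{i=2}^nt_{s_i}\sum_{r\ge1}(8q)^r\le\delta T.
\]
Markov's inequality proves the claim.
\end{proof}

\noindent\textbf{Claim-3.} \emph{Phase $s$ takes $O(y_st_s)$ rounds, where $y_s=1+(|A_s|-1)/k$.}

\begin{proof}
Level $\ell$ is held only if $|A_s|>k^{\ell-1}$, which implies $y_s\ge2^{\ell-2}$. It then has $\lceil|A_s|/k^\ell\rceil\le1+y_s/2^{\ell-1}\le6y_s/2^\ell$ groups. Step 2 has at most $2y_s$ groups. The phase therefore takes at most $(2+6\sum_\ell\ell^52^{-\ell})\,y_st_s$ rounds.
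\end{proof}

By Claims 1 and 2, with probability at least $1-\delta/2$ both $\cG$ and $X\le4T$ hold. Assume they do. Every phase that is run has item $1$ and at least one other survivor, so either $s\le s_2$ or $Z_s\ge1$. Hence
\begin{equation}\label{eq:count}
y_s\le\1(s\le s_2)+\frac1k\sum_{i=2}^n\1(s\le s_i)+2Z_s.
\end{equation}
Multiply by $t_s$ and sum over the phases that are run. Since $\sum_{s\le s_i}t_s\le2t_{s_i}$,
\[
\sum_sy_st_s\le2t_{s_2}+2T+2X\le2t_{s_2}+10T.
\]
By Claim 3, the algorithm stops within $O(t_{s_2}+T)$ rounds. It returns item $1$, which was never discarded.

It remains to bound $t_{s_i}$. Minimality of $s_i$ gives $4^{s_i}\le1024\,\Theta/\Delta_i^2$. As $\Theta\le k$, it follows that $s_i=O(k\ln\frac e{\Delta_i})$, and so $L_{s_i}=O(\ln(\frac k\delta\ln\frac e{\Delta_i}))$. Thus $t_{s_i}=O(\Theta\,h(\Delta_i))$, which proves the theorem.\hfill$\square$

\subsection{Proof of Thm.~\ref{thm:eps}}\label{app:eps}

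Here $\epsilon\le1/2$. Put $\rho=\sqrt{1-\epsilon}\le1-\epsilon/2$. Call item $i$ \emph{near} if $\Delta_i\le\epsilon$, and \emph{far} otherwise. Let $s_*$ be the first $s$ with $\eta_s\le\epsilon/16$. Define $s_i$ and $T$ using $\Delta_i\vee\epsilon$ in place of $\Delta_i$, so that $s_i\le s_*$, with equality for near items. Let $Z_s$ count only far items. Claims 1--3 hold with the same proofs.

We exclude two further events in each phase $s$.
\begin{enumerate}
\item \emph{$u_{b_s}<\rho$, and item $1$ is cleared.} When $u_{b_s}<\rho$, Lem.~\ref{lem:root} gives $\sqrt{w_{b_s}}-\rho\sqrt{w_1}\le\kappa(u_{b_s}-\rho)+2\sqrt{L_s}<2\sqrt{L_s}$, except with probability $2e^{-L_s}$.
\item \emph{$\Theta<k/2$, $s\ge s_*$, $u_{b_s}>1-4\eta_s$, and some near item of $A_s\setminus\{b_s\}$ is not cleared.} Near items have weight at least $1/2$, so in this case there are fewer than $k$ of them. Each satisfies $u_{b_s}-\rho u_i>\epsilon/2-4\eta_s\ge4\eta_s$. By Lem.~\ref{lem:root} and $\kappa\ge\sqrt{L_s}/\eta_s$, each is cleared except with probability $2e^{-L_s}$.
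\end{enumerate}
These events have total probability at most $\sum_s2ke^{-L_s}\le\delta/8$. So with probability at least $1-\delta$, none of them occurs, $\cG$ holds and $X\le4T$. Assume this.

\emph{Correctness.} If rule (a) stops the algorithm, then $4\eta_s\le\epsilon/2$, so $\theta_{b_s}>(1-\epsilon/2)^2\ge1-\epsilon$. If rule (b) stops it, then either $b_s=1$ or item $1$ was cleared. In both cases $u_{b_s}\ge\rho$. The original stopping rule is a special case of (b).

\emph{Sample complexity.} For $s\le s_*$, inequality \eqref{eq:count} holds as before. Suppose a phase $s>s_*$ is run. Rule (a) did not apply in phase $s_*$, so $256\,\Theta/\epsilon^2\le4^{s_*}<64k/\epsilon^2$, and hence $\Theta<k/2$. Rule (b) did not apply in phase $s-1$, so $A_s$ contains a far item and $Z_s\ge1$. Also $|A_s|<k+Z_s$, which gives $y_s\le2+Z_s/k\le3Z_s$.

Thus \eqref{eq:count} holds in every phase with $3Z_s$ in place of $2Z_s$. The same summation gives $O(t_{s_2}+T)$ rounds, where now $t_{s_i}=O(\Theta\,h(\Delta_i\vee\epsilon))$.\hfill$\square$

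\subsection{Proof of Thm.~\ref{thm:topm}}\label{app:topm}

Fix distinct items $i,j$ in a match of length $t$, and let $z=\theta_i+\theta_j\le2$. As long as neither has been listed, the next draw selects them with probabilities in the ratio $\theta_i:\theta_j$, and selects one of them with probability at least $z/\Theta$. Hence $w_{ij}$ and $w_{ji}$ are binomial with means $t\gamma\theta_i$ and $t\gamma\theta_j$ for a common $\gamma$, and
\[
\gamma z\ge1-(1-z/\Theta)^m\ge1-e^{-mz/\Theta}\ge\frac{mz}{\Theta+mz}.
\]
So $\gamma\ge4/\Lambda$, where $\Lambda=4(2+\Theta/m)\in[1,8k]$. If $u_i\ge u_j$, the binomial tail bounds proved in Lem.~\ref{lem:root} show that, with probability at least $1-2e^{-L}$,
\begin{equation}\label{eq:rootm}
D_{ij}\ge2\sqrt{t/\Lambda}\,(u_i-u_j)-2\sqrt L.
\end{equation}
This implies \eqref{eq:root} with $D_{ij}$ on the left and $\Lambda$ in place of $\Theta$.

In a tournament group, suppose \eqref{eq:rootm} holds for a best member $a$ against every other member. The advancing member $c$ then satisfies
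\[
D_{ac}\le\max_jD_{jc}\le\max_jD_{ja}\le2\sqrt L.
\]
By \eqref{eq:rootm}, $u_a-u_c\le2\sqrt{L\Lambda/t}$, which is \eqref{eq:loss} with $\Lambda$ in place of $\Theta$.

The proof of Thm.~\ref{thm:main} uses the feedback only through \eqref{eq:root} and \eqref{eq:loss}, and otherwise needs only $1\le\Theta=O(k)$. It therefore applies with $\Lambda$ in place of $\Theta$ throughout.\hfill$\square$

\section{Appendix for Sec.~\ref{sec:lb}}\label{app:lb}

\subsection{Proof of Thm.~\ref{thm:lb}}

Truncate the algorithm after $Q=Q(\theta)$ rounds. Let $N_S$ be the number of times it plays $S$, and let $N_a=\sum_{S\ni a}N_S$. We use the change-of-measure inequality \cite[Lem.~1]{KCG16}: for any other instance $\theta'$ and any event $E$ determined by the truncated run,
\[
\sum_S\E_\theta[N_S]\,\mathrm{KL}(p_S,p'_S)\ge\mathrm{kl}\big({\Pr}_\theta(E),{\Pr}_{\theta'}(E)\big).
\]
Here $p_S$ and $p'_S$ are the laws of a draw from $S$ under $\theta$ and $\theta'$, and $\mathrm{kl}$ is the binary relative entropy.

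Fix $a\ge2$. Obtain $\theta'$ by raising the weight of $a$ to $\theta'_a=\theta_a+2\Delta_a=1+\Delta_a$, which makes $a$ the unique best item. If $a\notin S$, then $p_S=p'_S$. If $a\in S$, the inequality $\ln x\le x-1$ gives
\[
\mathrm{KL}(p_S,p'_S)=\ln\Big(1+\frac{2\Delta_a}{\Theta_S}\Big)+\frac{\theta_a}{\Theta_S}\ln\frac{\theta_a}{\theta'_a}
\le\frac{2\Delta_a}{\Theta_S}\Big(1-\frac{\theta_a}{\theta'_a}\Big)
\le\frac{4\Delta_a^2}{\Theta_S}\le\frac{4\Delta_a^2}{\Theta_{\min}}.
\]
Let $E$ be the event that item $1$ is returned within $Q$ rounds. Then $\Pr_\theta(E)\ge1-\delta$ and $\Pr_{\theta'}(E)\le\delta$. For $\delta\le1/4$ we obtain
\[
\frac{4\Delta_a^2}{\Theta_{\min}}\,\E_\theta[N_a]\ge\mathrm{kl}(1-\delta,\delta)=(1-2\delta)\ln\frac{1-\delta}\delta\ge\frac14\ln\frac1\delta.
\]
The theorem follows because $N_2\le Q$ and $\sum_{a\ge2}N_a\le kQ$.\hfill$\square$

\end{document}
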